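\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\stage}[1]{\medskip\noindent\emph{#1:}}

\begin{document}
\begin{center}
{\Large ReLU Networks of Optimal Size for Exact Generation\\ of Similar Graphs}\bigskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Molecule design and data augmentation call for generators whose outputs are certain to stay close to a given graph. Ghafoor and Akutsu showed that a ReLU network of constant depth and size $\Oh(n^2d)$ can generate exactly the graphs within edit distance $d$ of a vertex-labeled graph with $n$ vertices. In this paper, we reduce the size to $\Oh(n^2)$ for all $d\le n$, still at constant depth. This is optimal, because the output is an adjacency matrix. We further show that the hidden part of the network can be much smaller than its output: if the network chooses the order in which it lists the vertices, then $\Oh(\min\{nd^2,\,nd^{3/2}\log n\})$ hidden nodes suffice. For fixed $d$, the number of hidden nodes thus drops from quadratic to linear. We also prove worst-case lower bounds of $\Omega(n/\sqrt{\log n})$ hidden nodes at constant depth and $\Omega(d^2/\log^2 d)$ hidden nodes at any depth.
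\end{abstract}

\section{Introduction}
Generative networks are used to propose new molecules and other structured data. Trained graph generators such as GraphRNN~\cite{You} and GraphGDP~\cite{Huang} imitate a distribution, but they do not guarantee that a sample meets a hard constraint. A natural constraint is a bound on the graph edit distance~\cite{SF} from a reference graph.

Ghafoor and Akutsu have studied how large a ReLU network must be to meet such a constraint exactly. They gave constant-depth generators for strings~\cite{GAs}, trees~\cite{GAt} and vertex-labeled graphs~\cite{GA}. Their main result on graphs~\cite[Theorem~4]{GA} is a network with $\Oh(n^2d)$ nodes. It reads $7d$ numbers, interprets them as at most $d$ edit operations on a given $n$-vertex graph, and outputs the edited graph. To our knowledge, this is the best bound so far, and no lower bound on the number of hidden nodes has been given. The factor $n^2d$ arises twice in their construction: every matrix entry is compared with every operation, and vertex deletions can shift every entry by up to $d$ places.

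In this paper, we solve the same problem at constant depth with
\[
\Oh\big(\min\{N^2,\ Nd^2,\ Nd^{3/2}\log N\}\big),\qquad N=n+d,
\]
hidden nodes (Theorem~\ref{thm:main}). The total size is therefore within a constant factor of the number $N^2+N$ of output nodes, and within a factor $1+o(1)$ of it when $d=o((n/\log n)^{2/3})$. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
 & \cite{GA} & This paper & Lower bound\\\hline
All nodes & $\Oh(n^2d)$ & $\Oh(n^2)$ & $n^2$\\
Hidden nodes, fixed $d$ & $\Oh(n^2)$ & $\Oh(n)$ & $\Omega(n/\sqrt{\log n})$\\
Hidden nodes & $\Oh(n^2d)$ & $\Oh(\min\{n^2,nd^{3/2}\log n\})$ & $\Omega(n/\sqrt{\log n}+d^2/\log^2 d)$\\\hline
\end{tabular}
\caption{Worst-case bounds for constant-depth generators, $2\le d\le n$.}\label{tab}
\end{table}

The construction has three ingredients. First, a list of $\Lambda$ positions can be written into a $\Lambda\times\Lambda$ matrix with $\Oh(1)$ nodes per entry. Second, the gaps left by deleted vertices can be closed by changing only $\Oh(d)$ adjacencies. Third, exchanging blocks of vertices brings all changes into one small fixed submatrix. Outside that submatrix, a single hidden node supplies a whole block of outputs.

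Several tools are borrowed. The first ingredient uses the collision protocol of Dietzfelbinger and Meyer auf der Heide~\cite{DM}, with a worst-case analysis in the manner of Upfal and Wigderson~\cite{UW}, and the superimposed codes of Kautz and Singleton~\cite{KS}. The third uses the standard probabilistic construction of hash families (see~\cite{FK}). The lower bounds rest on a VC-dimension bound of Bartlett et al.~\cite{BHLM} and on the counting argument of Babai et al.~\cite{BCEGS} for universal graphs.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:sc} treats the conversion of a list into a matrix, and Section~\ref{sec:list} the conversion of the input into lists of changes. The generator is constructed in Section~\ref{sec:GE}. Lower bounds follow in Section~\ref{sec:low} and open problems in Section~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}
Write $[k]=\{1,\dots,k\}$. Logarithms have base $2$. Let $G$ be a simple undirected graph with vertex set $[n]$, edge set $E$ and vertex labels from $\Sigma=[m]$. An edit operation changes a label, inserts or deletes an edge, or inserts or deletes an isolated vertex. The graph edit distance from $G$ to $H$ is the least number of operations that turn $G$ into a graph isomorphic to $H$, where isomorphisms preserve labels.

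Let $d\ge1$ and $N=n+d$. We assume $m\le N^c$ for a fixed integer $c$, on which the constants in our upper bounds may depend. (The network of~\cite{GA} uses $\Theta(md)$ nodes to read labels, so its bound presupposes $m=\Oh(n^2)$.)

\stage{Networks} A ReLU network has an input layer, one or more hidden layers and an output layer. A hidden node applies $\relu(p)=\max(p,0)$ to an affine function of the preceding layer. An output node is an affine function of the last hidden layer. The \emph{size} is the number of nodes, the \emph{hidden size} is the number of hidden nodes, and the \emph{depth} is the number of hidden layers. The weights may depend on $G$ and $d$.

\stage{Input} We use the encoding of~\cite[Section~6]{GA}, with index pairs regarded as unordered. Fix an integer $Q>\max(N,m)$. The input $x=x_1,\dots,x_{7d}$ consists of multiples of $1/Q$ in $[0,1)$. Put
\begin{equation}\label{eq:conv}
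x'_j=\begin{cases}
\lceil nx_j\rceil & \text{if } j\le d \text{ or } j>5d,\\
\lceil (N-1)x_j\rceil & \text{if } 2d<j\le 4d,\\
\max(1,\lceil mx_j\rceil) & \text{otherwise.}
\end{cases}
\end{equation}
Each $j\in[d]$ gives three \emph{requests}:
\begin{enumerate}
\item[-] a substitution with index $x'_j$ and label $x'_{d+j}$;
\item[-] an insertion with indices $x'_{2d+j},x'_{3d+j}$ and label $x'_{4d+j}$;
\item[-] a deletion with indices $x'_{5d+j},x'_{6d+j}$.
\end{enumerate}
An insertion or deletion concerns a vertex if its indices are equal, and an edge otherwise. A request is discarded if it has an index $0$. A request other than a vertex insertion is also discarded if an earlier request of the same kind has the same set of indices. Of the remaining requests, ordered as in $x$, the first $d$ are \emph{active}.

The graph $G(x)$ is obtained by executing the active requests as follows. The substitutions come first. Then the vertex insertions, say $a$ of them, create vertices $n+1,\dots,n+a$, which receive the requested labels in ascending order. Next come the edge insertions with both indices at most $n+a$, and then the edge deletions. Inserting a present edge or deleting an absent one has no effect. Finally, each vertex whose deletion is requested is deleted if it is now isolated.

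\begin{proposition}\label{prop}
Up to isomorphism, the graphs $G(x)$ are exactly the graphs over $\Sigma$ at edit distance at most $d$ from $G$.
\end{proposition}
\begin{proof}
Each active request causes at most one legal operation. Conversely, take a sequence of at most $d$ operations and consider its net changes: surviving vertices of $G$ with a different label, surviving new vertices, edges gained, edges lost, and vertices of $G$ lost. Each net change is due to a different operation, so there are at most $d$ of them. Number the new vertices by ascending final label, make one request per net change, and give all other requests index $0$. These requests produce the final graph. Since $Q>\max(N,m)$, all the required values in Eq.~\eqref{eq:conv} are attained.
\end{proof}

\stage{Output} Fix an integer $B>\max(m,n)$. A \emph{padded representation} of a graph with $n'\le N$ vertices consists of a vector $U'=(u'_i)$ of length $N$ and an $N\times N$ matrix $V'=(v'_{ik})$. Their entries with indices in $[n']$ are the label vector and adjacency matrix of the graph for some vertex sequence, and all other entries equal $B$.

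\stage{Basic operations} Let $[p\ge q]$ and $\delta(p,q)$ be the indicators of $p\ge q$ and $p=q$. Our variables are bounded integers, and affine combinations of them need no nodes of their own. The following operations have constant depth.
\begin{enumerate}
\item[(P1)] We have $[p\ge q]=\relu(p-q+1)-\relu(p-q)$ and $\delta(p,q)=[p\ge q]-[p\ge q+1]$. A conjunction or disjunction of any number of bits is a threshold of their sum. The product of a bit $\beta$ and an integer $0\le y\le C$ is $\relu(y-C(1-\beta))$. Each of these costs $\Oh(1)$ nodes (cf.~\cite{GAs,GA}).
\item[(P2)] For a computed index $i$, the entry $y_i=\sum_k\delta(i,k)y_k$ of a nonnegative array of length $\Lambda$ costs $\Oh(\Lambda)$ nodes. So does the entry
$f(i,j)=\sum_k\delta(j,k)\big(\sum_l\delta(i,l)f(l,k)\big)$
of a \emph{fixed} nonnegative $\Lambda\times\Lambda$ table, because the inner sums are affine in the bits $\delta(i,l)$.
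\item[(P3)] Sorting $p$ records with $\Oh(1)$ nonnegative fields costs $\Oh(p^2)$ nodes. Compare all pairs of keys, breaking ties by position, to find the rank $\rho_j$ of record $j$. Field $y$ of the $k$-th sorted record is then $\sum_j\delta(\rho_j,k)y_j$.
\end{enumerate}
Inputs and hidden values are nonnegative, so they can be copied forward with one node per layer. At constant depth this costs a constant factor, and we therefore use earlier values freely.

A \emph{list of length $p$} for a set $S$ consists of $p$ records, each with an activity bit, such that the active records are the elements of $S$ without repetition.

\section{Scattering ReLU}\label{sec:sc}
A \emph{$\Lambda$-scattering ReLU} is a network that receives a list of length $\Lambda$ for a set $S\subseteq[\Lambda]^2$ and outputs the $\Lambda\times\Lambda$ indicator matrix of $S$. Comparing every record with every entry would take $\Theta(\Lambda^3)$ nodes. Theorem~\ref{thm:sc} saves a factor $\Lambda$.

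\begin{theorem}\label{thm:sc}
For every $\Lambda\ge1$, there exists a $\Lambda$-scattering ReLU with size $\Oh(\Lambda^2)$ and constant depth.
\end{theorem}
\begin{proof}
Let $\tau=\max(16,\lceil\Lambda^{1/10}\rceil)$. We distribute $S$ among bins that hold at most $\tau$ elements each, and then test membership in each bin by a short code.

\stage{Choice of hash functions} We claim that there are maps $\varphi_1,\dots,\varphi_{41}\colon[\Lambda]^2\to[\Lambda]$ with the following property.
\begin{quote}
$(*)$ If $1\le h\le\Lambda/\tau$ and $C_1,\dots,C_{41}\subseteq[\Lambda]$ have size $h$, then fewer than $4h$ elements $t$ satisfy $\varphi_r(t)\in C_r$ for all $r$.
\end{quote}
Choose all values independently and uniformly. The probability that $(*)$ fails for a given $h$ is at most
\[
\Big(\frac{\mathrm e\Lambda}{h}\Big)^{41h}\Lambda^{8h}\Big(\frac h\Lambda\Big)^{164h}
\le\big(\Lambda^8(\mathrm e/\tau^3)^{41}\big)^h\le(\Lambda^8\tau^{-82})^h\le\tau^{-2h}.
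\]
The sum over $h\ge1$ is less than $1$, which proves the claim. Fix such maps.

Let $S'\subseteq S$. Call $t\in S'$ \emph{$r$-light in $S'$} if $\varphi_r$ takes the value $\varphi_r(t)$ at most $\tau$ times on $S'$. For each $r$, at most $h=\lfloor|S'|/\tau\rfloor$ values are taken more than $\tau$ times. If $h=0$, every element is light. Otherwise enlarge these sets of values to size $h$ and apply $(*)$. In both cases, at most $4|S'|/\tau\le|S'|/\sqrt\tau$ elements of $S'$ are $r$-light for no $r$.

\stage{Assignment to bins} Initially all elements of $S$ are waiting. In one round, every waiting element $t$ that is $r$-light in the waiting set for some $r$ chooses the least such $r$, enters the bin $(r,\varphi_r(t))$, and stops waiting. After $21$ rounds, at most $\Lambda\tau^{-21/2}<1$ elements wait. When a bin $(r,q)$ first receives an element, at most $\tau$ waiting elements satisfy $\varphi_r(t)=q$, and only these can ever enter it. So each bin ends with at most $\tau$ elements.

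Let $t_1,\dots,t_\Lambda$ be the records. All values $\varphi_r(t_j)$ together cost $\Oh(\Lambda^2)$ nodes by (P2). If the bit $\alpha_j$ says that $t_j$ is waiting, one round is
\begin{align}
\lambda_{jr}&=\alpha_j\land\Big[\tau\ge\sum_k\big(\alpha_k\land\delta(\varphi_r(t_j),\varphi_r(t_k))\big)\Big],\\
\mu_{jr}&=\relu\Big(\lambda_{jr}-\sum_{r'<r}\lambda_{jr'}\Big),\qquad
\alpha_j^{\rm new}=\alpha_j-\sum_r\mu_{jr}.
\end{align}
This takes $\Oh(\Lambda^2)$ nodes. The sum of $\mu_{jr}$ over the rounds says whether $t_j$ chose $r$.

\stage{Contents of the bins} Fix an injection $t\mapsto f_t$ from $[\Lambda]^2$ to the cubic polynomials whose four coefficients lie in $[\lceil\sqrt\Lambda\,\rceil]$. Attach the coefficients of $f_{t_j}$ to record $j$ by (P2). The rest of the construction is carried out separately for each $r$.

Give record $j$ the key $k_j=\varphi_r(t_j)$ if it chose $r$, and $k_j=0$ otherwise. Sort by key using (P3), and renumber the records in sorted order. For $q\in[\Lambda]$ and $\rho\in[\tau]$, compute coefficient by coefficient
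\begin{equation}
g_{q\rho}=\sum_{j\equiv\rho\ (\mathrm{mod}\ \tau)}\delta(k_j,q)\,f_{t_j}.
\end{equation}
Each pair $(q,j)$ occurs once, so this costs $\Oh(\Lambda^2)$ nodes. The records of bin $(r,q)$ occupy at most $\tau$ consecutive places, and these places are distinct modulo $\tau$. Hence the nonzero polynomials among $g_{q1},\dots,g_{q\tau}$ are exactly the $f_t$ with $t$ in that bin.

\stage{Membership tests} Let $Y=3\tau+1$ and $Z=4\lceil\sqrt\Lambda\,\rceil Y^3$, so that $f_t(y)\in[Z]$ for $y\in[Y]$. Compute
\begin{align}
w_{q,y,z}&=\bigvee_{\rho\in[\tau]}\delta(g_{q\rho}(y),z) &&\text{for } q\in[\Lambda],\ y\in[Y],\ z\in[Z],\label{eq:w}\\
s^r_t&=\bigwedge_{y\in[Y]}w_{\varphi_r(t),\,y,\,f_t(y)} &&\text{for } t\in[\Lambda]^2.\label{eq:s}
\end{align}
For fixed $y$, the value $g_{q\rho}(y)$ is linear in the coefficients. Thus Eq.~\eqref{eq:w} costs $\Oh(\Lambda YZ\tau)=\Oh(\Lambda^{3/2}\tau^5)=\Oh(\Lambda^2)$ nodes. The subscripts in Eq.~\eqref{eq:s} do not depend on the input, so it costs $\Oh(1)$ nodes for each $t$.

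If $t$ is in bin $(r,\varphi_r(t))$, then $s^r_t=1$. Otherwise $f_t$ agrees with each of the at most $\tau$ polynomials of that bin in at most three points. Some $y\in[Y]$ is none of these points, so $s^r_t=0$. Each element of $S$ is in exactly one bin, and therefore $\sum_rs^r_t$ is the required matrix entry.
\end{proof}

\begin{example}
Suppose that a bin holds $1+y+y^2+y^3$ and $2+2y+y^2+y^3$. Eq.~\eqref{eq:w} records the values $4,6$ at $y=1$ and $15,18$ at $y=2$. The polynomial $1+2y+2y^2+y^3$ passes the test at $y=1$. It is rejected at $y=2$, where its value is $21$.
\end{example}

\section{Edit-listing ReLU}\label{sec:list}
Renumber the vertices of $G$ so that $\deg(1)\ge\dots\ge\deg(n)$. Let $A=(a_{ik})$ be the adjacency matrix in this numbering, extended by zeros to size $N\times N$. For a set $F$ of two-element subsets of $[N]$, let $\chi(F)$ be its $N\times N$ adjacency matrix.

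An \emph{edit-listing ReLU} computes from $x$ the number $n'$ of vertices of $G(x)$, a vector $U=(u_i)$ of length $N$, and lists of length $3d$ for two sets $E^-,E^+$ of such pairs. It must satisfy the following conditions. On $[n']$, the vector $U$ and the matrix
\begin{equation}\label{eq:A1}
A^1=A-\chi(E^-)+\chi(E^+)
\end{equation}
describe a graph isomorphic to $G(x)$. The other entries of $U$ equal $B$, and the other entries of $A^1$ equal $0$.

\begin{theorem}\label{thm:list}
For every $G$ and $d\ge1$, there exists an edit-listing ReLU with size $\Oh(Nd)$ and constant depth.
\end{theorem}
\begin{proof}
Since $d\le N$, we can afford $\Oh(d)$ uses of (P2) with $\Lambda=N$, and all comparisons among $\Oh(d)$ records.

\stage{Reading the input} For $\mu\in\{n,N-1,m\}$, we have $\lceil\mu x_j\rceil=\lfloor y/Q\rfloor$ with the integer $y=\mu Qx_j+Q-1$. This quotient has at most $c+1$ digits in base $N$. The leading digit is $\sum_{i=1}^{N-1}[y\ge iQN^c]$. Subtract $QN^c$ times this digit from $y$, and repeat with $N^{c-1},\dots,N^0$. This evaluates Eq.~\eqref{eq:conv} with $\Oh(N)$ nodes per input.

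Translate the indices in $[n]$ to the new numbering by (P2). Pairwise comparisons identify the discarded requests, and thresholds of prefix sums then identify the active ones. In particular, we obtain the number $a$ of vertex insertions.

\stage{Labels} Let $\ell_i$ be the label of vertex $i$ before the vertex deletions. For $i\le n$, at most one active substitution has index $i$, so $\ell_i$ costs $\Oh(d)$ nodes. To obtain $\ell_{n+1},\dots,\ell_N$, take the labels of the $d$ insertion requests, replace by $B$ those that do not belong to an active vertex insertion, and sort.

\stage{Edges and deleted vertices} Let $E_{\rm del}$ be the set of edges of $G$ with an active deletion request. Let $E_{\rm ins}$ be the set of pairs in $[n+a]$ that are not in $E$ and have an active insertion request but no active deletion request. Lists of length $d$ for both sets are obtained by looking up $A$ and comparing requests. The edge set of $G(x)$ is the disjoint union of $E\setminus E_{\rm del}$ and $E_{\rm ins}$.

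The final degree of $i\in[n]$ is $\deg(i)$, minus its degree in $E_{\rm del}$, plus its degree in $E_{\rm ins}$. Hence $\Oh(d)$ nodes per vertex give the indicator of the set $X$ of deleted vertices. We have $n'=n+a-|X|\ge n-d$.

\stage{Closing the gaps} Call $k\le n'$ a \emph{hole} if $k\in X$. Call $i$ a \emph{mover} if $n'<i\le n+a$ and $i\notin X$. There are equally many holes and movers. Let $\pi$ send the $j$-th mover to the $j$-th hole and fix the other surviving vertices. It is a bijection from the surviving vertices onto $[n']$.

Let $\eta_k$ and $\nu_i$ be the indicators of holes and movers. For $k\in[N]$ and the at most $2d$ indices $i\in[N]$ with $i>n-d$, compute
\begin{align}
\beta_{ik}&=\nu_i\land\eta_k\land\delta\Big(\sum_{l\le i}\nu_l,\sum_{l\le k}\eta_l\Big),\qquad
\pi(i)=i+\sum_k(k-i)\beta_{ik},\\
u_k&=\big([n'\ge k]-\eta_k\big)\ell_k+\sum_i\beta_{ik}\ell_i+B\,[k\ge n'+1].
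\end{align}
For $i\le n-d$ put $\pi(i)=i$. This costs $\Oh(Nd)$ nodes.

\stage{The two lists} Let $z\in\{0,\dots,n\}$ be the largest integer with $\sum_{n-z<i\le n}\deg(i)\le2d$. Let $E^*$ be the set of edges of $G$ with an endpoint greater than $n-z$. This set does not depend on $x$, and $|E^*|\le2d$.

Every edge of $G$ that meets $X$ lies in $E_{\rm del}$. Since the degrees are sorted,
\[
\sum_{n-|X|<i\le n}\deg(i)\le\sum_{i\in X}\deg(i)\le2|E_{\rm del}|\le2d.
\]
Thus $|X|\le z$, and so $n-z\le n'$. Consequently, both endpoints of an edge in $E\setminus(E^*\cup E_{\rm del})$ survive and are fixed by $\pi$. Put
\begin{equation}
E^-=E^*\cup E_{\rm del},\qquad E^+=\pi\big((E^*\setminus E_{\rm del})\cup E_{\rm ins}\big).
\end{equation}
Then $E^-\subseteq E$. As $\pi$ is injective, it maps the edge set of $G(x)$ onto the disjoint union of $E\setminus E^-$ and $E^+$. This is what Eq.~\eqref{eq:A1} requires. Lists of length $3d$ for $E^-$ and $E^+$ are obtained by comparing the records of $E^*$ and $E_{\rm del}$ and looking up $\Oh(d)$ values of $\pi$.
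\end{proof}

\begin{example}
Let $n=5$, $E=\{12,13,14,23,25\}$ and $d=2$. The degrees are $3,3,2,1,1$, so $z=3$ and $E^*=\{13,14,23,25\}$. Suppose that $x$ deletes the edge $14$ and the vertex $4$. Then $4$ is a hole, $5$ is a mover, $E^-=E^*$ and $E^+=\{13,23,24\}$. The resulting graph has vertex set $[4]$ and edges $12,13,23,24$.
\end{example}

\section{GE$_d$-generative ReLU}\label{sec:GE}
Following~\cite{GA}, a \emph{GE$_d$-generative ReLU} for $G$ is a network that maps every input $x$ to a padded representation of $G(x)$. By Proposition~\ref{prop}, it generates all graphs within edit distance $d$ of $G$ and no others. Theorem~\ref{thm:main} is our main result.

\begin{theorem}\label{thm:main}
For every vertex-labeled graph $G$ with $n$ vertices and every $d\ge1$, there exists a GE$_d$-generative ReLU with constant depth and hidden size
\[
\Oh\big(\min\{N^2,\ Nd^2,\ Nd^{3/2}\log N\}\big),\qquad N=n+d.
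\]
In particular, its size is $\Oh(n^2)$ for $d\le n$, and $(1+o(1))n^2$ for $d=o((n/\log n)^{2/3})$.
\end{theorem}
\begin{proof}
There are $7d$ inputs and $N^2+N$ outputs, so it suffices to bound the hidden size. Compute $n'$, $U$, $E^-$ and $E^+$ by Theorem~\ref{thm:list}.

\stage{The quadratic bound} Apply Theorem~\ref{thm:sc} with $\Lambda=3N$ to each of the two lists, filled up with inactive records. Adding each resulting matrix to its transpose gives $\chi(E^-)$ and $\chi(E^+)$. Output $U'=U$ and
\[
v'_{ik}=A^1_{ik}+B\,[\max(i,k)\ge n'+1].
\]
This network has hidden size $\Oh(N^2)$. Note that the padding terms involve only $N$ different thresholds.

\stage{Parameters} The pairs in $E^-\cup E^+$ have at most $p=12d$ endpoints. We use one of two settings of integers $T,\kappa,\gamma$:
\begin{enumerate}
\item[(a)] $T=1$, $\kappa=p$, $\gamma=1$;
\item[(b)] $T=p$, $\kappa=\lceil2\log N\rceil$, $\gamma=\lceil6p/\kappa\rceil$, provided that $p\ge\lceil2\log N\rceil$.
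\end{enumerate}
Put $\sigma=\kappa\gamma$, so that $T\le p\le\sigma\le7p$, and define $M>0$ by
\[
M^2=N\sqrt T\,\kappa\sigma.
\]
Then $M^2=\Oh(Nd^2)$ in setting (a), and $M^2=\Oh(Nd^{3/2}\log N)$ in setting (b). If (b) is not available, then $d=\Oh(\log N)$ and the first of these bounds implies the second. It therefore suffices to achieve hidden size $\Oh(M^2)$ in each setting.

If $M>N/4$, the quadratic bound does so. Assume $M\le N/4$. From $M^2\ge N\sigma\ge4M\sigma$ we get $12d\le\sigma\le M/4$ and $Nd\le M^2$.

\stage{Blocks and the window} Let $b=\lceil M/\sigma\rceil$ and $K=\lfloor(n-d)/b\rfloor$. Since $\sigma b\le2M\le N/2\le N-2d=n-d$, we have $K\ge\sigma$. Since $K\le N\sigma/M$, we also have
\begin{equation}\label{eq:count}
TK^2\kappa^2\le M^2.
\end{equation}
Cut $[Kb]$ into $K$ consecutive \emph{blocks} of size $b$. The first $\sigma$ blocks are called \emph{slots}, and the others \emph{ordinary}. The remaining positions of $[N]$, fewer than $b+2d$ in number, form the \emph{tail}. The \emph{window} is the union of the slots and the tail. Its size $\Lambda$ satisfies $3d\le\Lambda\le\sigma b+b+2d\le5M$.

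\stage{A small family of groupings} A \emph{grouping} is a partition of the $K$ blocks into $\gamma$ groups, each containing exactly $\kappa$ slots. It is \emph{good} for a set $S$ of blocks if each group contains at most $\kappa$ members of $S$. We claim that there are $T$ groupings such that, for every $S$ with $|S|\le p$, one of them is good.

In setting (a) this is trivial. In setting (b), choose a uniformly random division of the slots into $\gamma$ numbered groups of size $\kappa$, and put each ordinary block into an independent uniformly random group. Any $j\le\kappa$ given slots all lie in a given group with probability $\prod_{i<j}\frac{\kappa-i}{\sigma-i}\le\gamma^{-j}$. Hence any $\kappa$ given blocks all lie in a given group with probability at most $\gamma^{-\kappa}$. The grouping therefore fails to be good for $S$ with probability at most
\[
\gamma\binom p\kappa\gamma^{-\kappa}\le\gamma\Big(\frac{\mathrm ep}{\kappa\gamma}\Big)^\kappa\le\gamma2^{-\kappa}<\frac1N.
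\]
There are at most $(K+1)^p\le N^p$ sets $S$. By the union bound, $T=p$ independent groupings have the claimed property with positive probability. Fix such groupings.

\stage{Exchanging blocks} A block is \emph{touched} if it contains an endpoint of a pair in $E^-\cup E^+$. At most $p$ blocks are touched. Their indicators $y_I$ cost $\Oh(Kp)=\Oh(Nd)$ nodes. The first grouping that is good for the touched blocks is selected by
\begin{equation}
g_t=\bigwedge_{\Gamma\text{ a group of grouping }t}\Big[\kappa\ge\sum_{I\in\Gamma}y_I\Big],\qquad
s_t=\relu\Big(g_t-\sum_{t'<t}g_{t'}\Big)\qquad(t\in[T]).
\end{equation}
Exactly one $s_t$ equals $1$. Each group of the selected grouping has $\kappa$ slots and at most $\kappa$ touched blocks. It therefore has at least as many untouched slots as touched ordinary blocks.

In each group, exchange the $j$-th touched ordinary block with the $j$-th untouched slot, keeping the order inside the blocks. This defines an involution $\psi$ of $[N]$. It sends touched ordinary blocks to slots, and it fixes the touched slots and the tail. Hence \emph{$\psi$ maps every endpoint of $E^-\cup E^+$ into the window}. Moreover, $\psi$ moves only positions in $[n-d]\subseteq[n']$. So
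\begin{equation}\label{eq:out}
\begin{aligned}
u'_i&=u_{\psi(i)},\\
v'_{ik}&=a_{\psi(i)\psi(k)}-\chi(\psi(E^-))_{ik}+\chi(\psi(E^+))_{ik}+B\,[\max(i,k)\ge n'+1]
\end{aligned}
\end{equation}
is a padded representation of $G(x)$. It remains to compute it.

For an ordinary block $I$ and a slot $J$ in the same group $\Gamma$ of grouping $t$, put
\begin{equation}
e^t_{IJ}=e^t_{JI}=s_t\land y_I\land(1-y_J)\land
\delta\Bigg(\sum_{\substack{I'\in\Gamma\text{ ordinary}\\ I'\le I}}y_{I'},\ \sum_{\substack{J'\in\Gamma\text{ slot}\\ J'\le J}}(1-y_{J'})\Bigg).
\end{equation}
Put $e^t_{II}=s_t-\sum_{J\ne I}e^t_{IJ}$ for each block $I$, and $e^t_{II}=s_t$ when $I$ is the tail. Here and below, sums run over the bits that have been defined. There are $\Oh(K\kappa)$ such bits for each $t$. The bit $e^t_{IJ}$ equals $1$ exactly when grouping $t$ is selected and $\psi(I)=J$. By Eq.~\eqref{eq:count}, all the bits $g_t$, $s_t$ and $e^t_{IJ}$ cost $\Oh(M^2)$ nodes.

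\stage{Computing the output} Write $I(o)$ for the $o$-th position of $I$, where $I$ is a block or the tail. For $i=I(o)$ and $k=I'(o')$ we have
\begin{align}
\psi(i)&=\sum_t\sum_Je^t_{IJ}\,J(o),\label{eq:psi}\\
u_{\psi(i)}&=\sum_t\sum_Je^t_{IJ}\,u_{J(o)},\label{eq:u}\\
a_{\psi(i)\psi(k)}&=\sum_t\sum_{J,J'}\big(e^t_{IJ}\land e^t_{I'J'}\big)\,a_{J(o)J'(o')}.\label{eq:a}
\end{align}
Eq.~\eqref{eq:psi} is affine. Over all $i$, Eq.~\eqref{eq:u} has $\Oh(TN\kappa)$ products, and $TN\kappa\le N\kappa\sigma\le M^2$.

In Eq.~\eqref{eq:a}, the entries of $A$ are constants and serve as weights of the output layer. The conjunctions do not depend on $o$ and $o'$, and both of their bits have the same $t$. Thus only $\Oh(TK^2\kappa^2)$ conjunctions occur in all, which is $\Oh(M^2)$ by Eq.~\eqref{eq:count}.

Finally, use (P2) and Eq.~\eqref{eq:psi} to replace each endpoint in the two lists by its image under $\psi$, and then by the rank of that image in the window. This costs $\Oh(Nd)$ nodes. Theorem~\ref{thm:sc} now gives the entries of $\chi(\psi(E^\pm))$ with both indices in the window, using $\Oh(\Lambda^2)=\Oh(M^2)$ nodes. All other entries of these two matrices are $0$.

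Every term of Eq.~\eqref{eq:out} is now an affine function of $\Oh(M^2)$ hidden nodes in total, and each stage has constant depth.
\end{proof}

\begin{example}
To illustrate the exchange, take one group with slots $\{1,2,3\}$, $\{4,5,6\}$ and ordinary blocks $\{7,8,9\}$, $\{10,11,12\}$. Let $\{2,11\}$ be the only listed pair. The first slot is touched and stays in place. The last block is exchanged with the second slot, so the change is written at $\{2,5\}$, inside the window. Rows $7$--$9$ and columns $10$--$12$ of the output now show rows $7$--$9$ and columns $4$--$6$ of $A$. One conjunction in Eq.~\eqref{eq:a} supplies all nine entries.
\end{example}

\begin{remark}\label{rem}
The quadratic bound does not depend on reordering. In~\cite{GA} the graph is read off by removing the entries $B$, and we may leave these entries at the places of the deleted vertices. To do so, omit the renumbering and the last two stages of Theorem~\ref{thm:list}, and scatter $E_{\rm del}$ and $E_{\rm ins}$. Let the bit $o_i$ say that $i\in X$ or $i>n+a$. Output the labels $(1-o_i)\ell_i+Bo_i$ and the entries $a_{ik}-\chi(E_{\rm del})_{ik}+\chi(E_{\rm ins})_{ik}+B(o_i\lor o_k)$. This takes $\Oh(N^2)$ nodes and gives $G(x)$ in the original vertex sequence.
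\end{remark}

\section{Lower Bounds and Discussion}\label{sec:low}
The total size in Theorem~\ref{thm:main} is optimal because there are $N^2+N$ outputs. Theorem~\ref{thm:low} bounds the hidden size from below. It allows arbitrary real weights.

\begin{theorem}\label{thm:low}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] For fixed $h$ and large $n$, there is an $n$-vertex graph for which every GE$_d$-generative ReLU of depth at most $h$ has hidden size $\Omega(n/\sqrt{\log n})$.
\item[(ii)] If $G$ has no edges and $d$ is large, every GE$_d$-generative ReLU for $G$ has hidden size $\Omega(d^2/\log^2d)$.
\item[(iii)] For any $G$, a GE$_d$-generative ReLU that uses one fixed vertex sequence whenever no vertex is inserted or deleted has hidden size at least $\binom n2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose that every graph on $[n]$ with all labels $1$ has such a network of hidden size at most $W$, where $W\ge2$. For $i<k\le n$, fix an input $x^{ik}$ that requests the insertion of the edge $ik$ and is zero outside the coordinates $2d+1$ and $3d+1$. On this input, the entries of $V'$ sum to $2|E|+B(N^2-n^2)$ if $ik\in E$, and to this number plus $2$ otherwise. Hence the sign of one affine function of the last hidden layer decides whether $ik\in E$.

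As $E$ is arbitrary, the architecture with two inputs, $h$ hidden layers of width $W$ and one output shatters $\binom n2$ points. (Shallower networks are extended by copying.) Bartlett et al.~\cite{BHLM} proved that the signs of the functions computed by a ReLU architecture with $P$ parameters and $L$ layers have VC-dimension $\Oh(PL\log P)$. Here $P=\Oh(hW^2)$ and $L=h+1$. So $\binom n2=\Oh(W^2\log W)$, which gives the claim.

(ii) Let $W$ be the hidden size, $s=\lfloor d/2\rfloor$ and $k=\lfloor s/\log s\rfloor$. Insert $k$ vertices and $s$ edges among them, which takes at most $d$ operations. Since $k!\le s^k\le2^s$, the resulting graphs fall into at least
\[
\frac1{k!}\binom{\binom k2}{s}\ge\Big(\frac{k(k-1)}{4s}\Big)^s
\]
isomorphism classes, even when labels are ignored. Take one output for each class, and keep the upper triangle of its leading $(n+k)\times(n+k)$ submatrix. These are distinct binary vectors with $s$ ones.

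The vectors lie in an affine space of dimension at most $W$. Projection onto a suitable set of at most $W$ coordinates is injective on that space. Their number is therefore at most
\[
\sum_{i\le s}\binom Wi\le\binom{W+s}s\le\Big(\frac{\mathrm e(W+s)}s\Big)^s.
\]
Comparing the two bounds gives $W\ge k(k-1)/(4\mathrm e)-s=\Omega(d^2/\log^2d)$.

(iii) Consider the output for $G$ itself and the $\binom n2$ outputs in which one edge is inserted or deleted. They are affinely independent, so the last hidden layer has at least $\binom n2$ nodes.
\end{proof}

By (i) and (ii), the worst-case hidden size in Theorem~\ref{thm:main} is optimal within a factor $\Oh(\sqrt{\log n})$ for fixed $d$, and within a factor $\Oh(\log^2n)$ for $d=\Theta(n)$. By (iii), a subquadratic hidden size is impossible unless the vertex sequence depends on the input.

As in~\cite{GA}, our bounds count nodes. We claim no improvement in the number of connections. The hash functions and groupings are obtained by existence arguments, and the constants, especially in Theorem~\ref{thm:sc}, are large. We have not implemented the networks.

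\section{Conclusion}\label{sec:con}
We have shown that the graphs within edit distance $d\le n$ of a given $n$-vertex graph can be generated exactly by a constant-depth ReLU network of the optimal size $\Theta(n^2)$. Only $\Oh(\min\{n^2,nd^2,nd^{3/2}\log n\})$ of its nodes need to be hidden.

The optimal hidden size remains open for intermediate $d$. For $d=n^\alpha$ with $0\le\alpha\le1$, our results place its exponent between $\max(1,2\alpha)$ and $\min(2,1+3\alpha/2)$, and these agree only at $\alpha=0$ and $\alpha=1$. It would also be of interest to reduce the number of connections to $\Oh(n^2)$, and to find explicit constructions of small depth.

\end{document}
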